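# Almost Sure Quantized Average Consensus over Dynamic Directed Graphs: Finite Memory Costs Exponential Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anonymous agents with bounded integer inputs that must settle, with probability one, on the floor or the ceiling of their average. They communicate over a dynamic digraph that is jointly strongly connected over windows of unknown length. Each agent can address its current out-neighbors, but link labels need not persist. We show that memory independent of the network size $n$ suffices for this task. Our main result is that every such algorithm, randomized or not, is exponentially slow. For each fixed degree bound $D\ge2$, its worst-case expected convergence time is at least $D^{n/2}/\mathrm{poly}(n)$. This holds even if the topology is one fixed strongly connected digraph at all but a constant number of steps. Finally, we show that a very small amount of growing memory removes the obstruction. Given $N$ and a fixed $D$, agents with $O(\log\log N)$ bits converge in expected time polynomial in $N$ whenever there are at most $N$ agents, degrees are at most $D$, and strong connectivity fails in at most $N$ steps. On all other jointly strongly connected sequences they still converge with probability one.

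## 1 Introduction

In the average consensus problem, agents that communicate only with their neighbors compute the mean of their initial values. When links and memories are digital, the agents store and exchange integers, and the goal becomes to settle on an integer adjacent to the mean.

Rikos, Hadjicostis and Johansson [1] proposed a randomized algorithm for this quantized problem over dynamic digraphs. They sought fast convergence, outputs that do not oscillate, and operation within memories of finite capacity. Their algorithm converges with probability one and is fast in simulations. However, its variables can grow in proportion to the number of agents $n$. Its proven time bound also contains the factor $(1+D)^{l(n-1)}$, where $D$ bounds the out-degrees and $l$ is the connectivity window. Sharper bounds are left in [1] as future work.

This paper asks whether *any* algorithm can meet these goals together. We show that finite memory is attainable, but that it forces an expected convergence time exponential in $n$.

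### 1.1 Literature Review

On undirected graphs, finite memory and speed are compatible. Quantized gossip [2] uses memory independent of $n$, and its Metropolis version has polynomial expected convergence time on connected time-varying graphs [3]. Deterministic finite automata achieve quadratic time on fixed undirected graphs [4]. The time-varying case of that model is raised in [4, 5].

On digraphs, the algorithms of [1, 6] preserve the sum of the inputs by letting mass or surplus accumulate at a node. History trees give linear-time algorithms for strongly connected dynamic digraphs [7, 8], with memory at least polynomial in $n$. The algorithm of [9] runs in linear time with doubly logarithmic memory, but its answer is wrong with positive probability.

Random walks can be exponentially slow on directed or dynamic graphs; see [10] for the dynamic case. This limits algorithms built on random walks. It says nothing about algorithms that also flood, duplicate, sample or restart.

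The closest general lower bounds concern population protocols. Angluin, Aspnes, Eisenstat and Ruppert [11] showed that finite-state agents that cannot refuse one-way messages cannot compute exact majority. We borrow two ideas from their work: a finite receiver can absorb repeated messages, and stability is unaffected by adding agents to a populous state. Related ideas give polynomial time lower bounds under uniformly random interactions [12]. The impossibility in [11] does not extend to our task, which turns out to be solvable.

### 1.2 Main Contributions

All results use the model of Sections 2 and 3. In particular, link labels need not persist, and an algorithm must converge with probability one for every finite connectivity window.

A. We give an algorithm whose memory and messages are independent of the network size and of the window (Theorem 1).

B. We prove that every finite-state algorithm has worst-case expected convergence time at least $D^{n/2}/\mathrm{poly}(n)$ on sequences of degree at most $D$ (Theorem 2). This is our main result.

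C. We extend this lower bound to algorithms that have no knowledge of $n$ and use $o(\log n)$ states (Corollary 1).

D. Given a size bound $N$, we achieve polynomial expected time with $O(\log\log N)$ bits, on bounded-degree sequences that are strongly connected at all but $N$ steps (Theorem 3). This class contains the hard instances of B.

### 1.3 Outline

Sections 2 and 3 define the model and the problems. Section 4 presents the finite-memory algorithm, and Section 5 proves the lower bound. Section 6 presents the polynomial-time algorithm. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

A dynamic digraph is a sequence $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k=0,1,\dots$, of simple digraphs on $\mathcal V=\{v_1,\dots,v_n\}$. It has *window* $l$ if the union of any $l$ consecutive digraphs is strongly connected. It is *admissible* if it has some finite window.

We write $\mathcal C(D,N)$ for the class of sequences that have at most $N$ nodes, have in- and out-degrees at most $D$, and are strongly connected at all but at most $N$ steps.

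A *configuration* is the vector that counts the nodes in each state. Configurations are compared coordinatewise, and $e_\sigma$ denotes one node in state $\sigma$.

### 2.2 Agent Operation

All nodes follow the same time-invariant rules. The input of a node determines its initial state, and its current state determines its output. A step has two stages.

1. The node learns its out-degree $d$. It draws an intermediate state and one message for each of its ports $1,\dots,d$, from a distribution determined by its state and by $d$.
2. The node receives the list of messages sent to it. It draws a new state from a distribution determined by this list and by its intermediate state.

All distributions have finite support, and nodes draw independently. The digraphs, the assignment of ports to links, and the order of the received lists may change at every step. They are part of the sequence, which is fixed before the execution.

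### 2.3 Transmission Strategy

Our algorithms transmit in two ways. To *forward* an object, a node sends it to a recipient chosen uniformly among its out-neighbors and itself, as in [1]. To *flood* a signal, every node that has heard it sends it to all out-neighbors.

A *route* either waits or follows a current link at each step. Consider the set of nodes reachable from a given node by routes. Until it equals $\mathcal V$, this set grows during every stretch of steps whose union is strongly connected. In particular, flooding takes fewer than $2N$ steps on $\mathcal C(D,N)$.

If out-degrees are at most $D$, a forwarded object follows any prescribed route of length $t$ with probability at least $(1+D)^{-t}$.

## 3 Problem Formulation

Fix $K\ge3$. Node $v_j$ has an input $y_j\in\{0,\dots,K\}$, and $q=\frac1n\sum_j y_j$. The *convergence time* $T$ is the first time from which the output of every node is constant and belongs to $\{\lfloor q\rfloor,\lceil q\rceil\}$.

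**P1.** Find an algorithm for which $T<\infty$ with probability one, for all inputs and all admissible sequences. We call such an algorithm *correct*.

**P2.** Determine how small the worst-case value of $\mathbb E[T]$ over $\mathcal C(D,N)$ can be for a correct algorithm with a given amount of memory.

**Remark 1.** The output requirement is that of [1], whose dynamic algorithm fits our model. The analysis in [1] assumes that all links of a nominal digraph recur in every window. Admissibility is the more general standard form of joint strong connectivity.

## 4 Quantized Averaging with Finite Memory

In this section we solve P1 with a finite automaton. Let $M=16K$.

**Algorithm 1: Finite-Memory Quantized Average Consensus**

*Initialization.* Node $v_j$ sets its mass to $x_j=16My_j$ and its estimate to $\hat q_j=y_j$. It creates a token of value $16y_j$.

*Iteration.* At each step, node $v_j$ does the following.

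1. It forwards its token, if it has one.
2. If several tokens arrive, counting one sent to itself, it keeps one and discards the others.
3. If it now holds a token of value $c$, it computes $c'=\lfloor (x_j+c)/(M+1)\rfloor$. It sets $x_j:=x_j+c-c'$ and $\hat q_j:=c'/16$, and gives the token the value $c'$.

*Output.* The integer nearest to $\hat q_j$, with ties rounded up.

The use of stationary and mobile pieces comes from [1]. The difference is that Algorithm 1 does not conserve the sum. Each node has $M$ stationary pieces and only one mobile piece, so losing all but one of the mobile pieces barely moves the mean.

**Example 1.** Let $K=3$, so $M=48$. A node of mass $816$ receives tokens of values $48$ and $16$, and discards the second. It pools $816+48=864$, keeps mass $847$, and next forwards a token of value $17$.

### 4.1 Convergence of Algorithm 1

Let $T_1$ be the first time from which every estimate is constant and satisfies $|\hat q_j-q|<1/8$. The outputs are then at distance less than $1$ from $q$, so $T\le T_1$.

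**Theorem 1.** *Algorithm 1 has $O(K^4)$ states and is correct. On sequences with window $l$ and out-degrees at most $D$,*
$$\mathbb E[T_1]=O\big(n^2l(1+D)^{2l(n-1)}\big).$$
*On $\mathcal C(D,N)$,*
$$\mathbb E[T_1^2]^{1/2}=O\big(nN+n^2(1+D)^{2n}\big).$$
*The constants in the time bounds depend only on $K$.*

**Proof.** Regard $x_j$ as $M$ integer pieces that differ by at most one. Step 3 equalizes $M+1$ pieces up to one unit and gives a smallest piece to the token. All pieces remain in $[0,16K]$, which gives the state count.

Suppose that one token is left. Step 3 never increases the sum of the squares of the pieces. If it changes the token's value and leaves this sum unchanged, the pieces were already equalized, so the token's value decreases. The sum of squares is $O(n)$, so the token's value changes $O(n)$ times.

Node $v_j$ leaves the value $c$ unchanged exactly when $Mc\le x_j\le Mc+M$. If this holds at every node, then $c=\lfloor\bar c\rfloor$, where $\bar c$ is the mean of the remaining $nM+1$ pieces. The initial mean was $16q$ and $n-1$ pieces were discarded. Hence
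$$|\bar c-16q|\le\frac{16K(n-1)}{nM+1}<1,$$
and so $|c/16-q|<1/8$.

Time $T_1$ is therefore reached after $O(n)$ events of three kinds: the number of tokens drops, the last token changes value, or that token brings its final value to a new node.

Before $T_1$, such an event can be forced within $l(n-1)$ steps by prescribing the routes of at most two tokens. Each interval of that length thus contains one with conditional probability at least $(1+D)^{-2l(n-1)}$. This gives the first bound, and taking $D=n-1$ gives correctness.

On $\mathcal C(D,N)$, use intervals of length $n$. Ignore the at most $N$ intervals in which strong connectivity fails. The number of other intervals needed is dominated by a sum of $O(n)$ geometric variables of mean $(1+D)^{2n}$. ∎

## 5 A Lower Bound for All Finite-Memory Algorithms

We now show that the exponential factor in Theorem 1 is unavoidable.

**Theorem 2.** *For all $s\ge2$ and $D\ge2$ there is a constant $W=W(s,D)$ with the following property. Let $n\ge W$. Consider an algorithm with at most $s$ states and $s$ message symbols that is correct on networks with at most $4n$ nodes. Suppose its nonzero transition probabilities at degrees at most $D$ are at least $p$. Then there are inputs on $n$ nodes and a sequence in $\mathcal C(D,n)$ for which*
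$$\mathbb E[T]\ \ge\ (p/n)^W D^{n/2}.$$
*Apart from its port assignments, the sequence equals one strongly connected digraph at all but at most $W$ steps.*

For a fixed finite automaton, $p$ is a constant. The theorem also covers automata of bounded size that are tuned to $n$, for example through coins of bias $1/\mathrm{poly}(n)$.

The proof places a few nodes with input $3$ among many nodes with input $0$. To rule out a high output permanently, these few nodes must enter states that additional nodes with input $3$ cannot reach for free. By linear programming duality, entering such states consumes a resource that messages can carry but cannot duplicate. A suitable digraph then withholds this resource for an exponentially long time.

Throughout this section, a *constant* may depend on $D$, on the initial states for inputs $0$ and $3$, on which states output $0$ or $1$, and on which draws are possible at degrees at most $D$. For given $s$ and $D$ there are finitely many such descriptions. Every constant is therefore bounded in terms of $s$ and $D$.

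### 5.1 Runs and Safe Configurations

An *execution* will mean a finite execution of positive probability, with degrees at most $D$ and no connectivity requirement. Let $\Pi=s!$. The *phase* of time $k$ is $k\bmod\Pi$. A *run* is an execution that starts from inputs in $\{0,3\}$ and has no links during its first $\Pi$ steps.

During those first steps every node traverses a cycle of states, whose length divides $\Pi$. By repeating these cycles, **any run can be delayed by any multiple of $\Pi$ steps**. Runs whose lengths agree modulo $\Pi$ can therefore be placed side by side so that they end together.

For each state $\sigma$, fix a possible next state $g(\sigma)$ of a node that has no links. Call $\sigma$ *resting* if $g^\Pi(\sigma)=\sigma$. Every state of the form $g^\Pi(\sigma)$ is resting. Let $b$ be the resting state obtained in this way from the initial state for input $3$.

A configuration is *unsafe* if some execution from it, possibly of length zero, produces an output outside $\{0,1\}$. Otherwise it is *safe*.

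**Lemma 1.** *There is a constant $W_0$ such that:*

*(i) every unsafe configuration contains one of finitely many configurations of at most $W_0$ nodes, each of which can produce an output outside $\{0,1\}$ within $W_0$ steps;*

*(ii) if $z$ is safe and $z_\sigma\ge W_0$, then $z+e_\sigma$ is safe.*

**Proof.** The unsafe configurations form an upward closed set, because additional nodes can be left without links. By Dickson's lemma, every subset of $\mathbb Z_+^s$ has finitely many minimal elements. This gives (i).

For (ii), a minimal unsafe configuration below $z+e_\sigma$ has at most $W_0$ nodes in state $\sigma$. It would therefore also lie below $z$. ∎

### 5.2 Pumps and Potentials

A *transition* records the phase, old state, sent messages, received messages and new state of one node in a step $k\ge\Pi$ of some run. There are finitely many transitions.

Let $X$ be a set of resting states. A *pump for $X$* is an execution of $\Pi$ steps from $w+de_b$ to $w+\xi$, where $d\ge1$ and $\xi$ is supported on $X$. We also require that each state present in $w$ is the old state of a transition of phase $0$.

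A *potential for $X$* assigns real numbers $\psi(\sigma,\tau)$ to states and $\mu(\omega,\tau)\ge0$ to messages, for each phase $\tau$. It must satisfy
$$\psi(b,0)=-1,\qquad \psi(\sigma,0)\ge0\quad(\sigma\in X).\tag{1}$$
For every transition of phase $\tau$ from $\sigma$ to $\sigma'$, it must also satisfy
$$\psi(\sigma',\tau+1)+\sum_{\omega\text{ sent}}\mu(\omega,\tau)\ \le\ \psi(\sigma,\tau)+\sum_{\omega\text{ received}}\mu(\omega,\tau).\tag{2}$$

**Lemma 2.** *Every set $X$ of resting states has a pump or a potential.*

**Proof.** Introduce a variable $\lambda_\theta\ge0$ for each transition $\theta$ and a variable $\xi_\sigma\ge0$ for each $\sigma\in X$. Set $\xi_\sigma=0$ outside $X$. Counting $\theta$ with weight $\lambda_\theta$, impose the following equations.

- In each phase, each message symbol is sent as often as it is received.
- For $\tau\ne0$, as many transitions end in $(\sigma,\tau)$ as start there.
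- The number of transitions ending in $(\sigma,0)$, minus the number starting there, is $\xi_\sigma-\mathbf 1\{\sigma=b\}$.

Suppose the system is feasible. Take a rational solution and clear denominators. In each phase, let $\lambda_\theta$ nodes perform $\theta$, and match sent messages with equal received messages.

The resulting digraphs may have loops or parallel links. To remove them, replace each node by $R$ copies, where $R$ exceeds the number of links in any phase. Let the $i$th link join copy $j$ of its sender to copy $j+i\bmod R$ of its receiver.

The second family of equations lets us concatenate the $\Pi$ steps. By the third, they lead from some configuration $w$ to $w+\xi-de_b$, where $d\ge1$ and $\xi$ has been scaled accordingly. Adding $d$ unlinked nodes that start in $b$ and follow $g$ gives a pump.

Suppose the system is infeasible. Farkas' lemma states that if $Ax=c$ has no solution $x\ge0$, then some $\pi$ satisfies $\pi^{\mathsf T}A\le0$ and $\pi^{\mathsf T}c>0$. After scaling, the multipliers of the state equations and of the message equations give $\psi$ and $\mu$ satisfying (1) and (2).

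It remains to show that $\mu\ge0$. If $\omega$ occurs in no transition of phase $\tau$, set $\mu(\omega,\tau)=0$. Otherwise, take a run in which $\omega$ is sent in phase $\tau$, and form $j$ copies of it delayed by $\Pi,2\Pi,\dots,j\Pi$ steps. In each copy, redirect that one message to a common additional node, and use no further links. The additional node has no other links. Summing (2) along its trajectory gives
$$j\,\mu(\omega,\tau)\ge-2\max|\psi|.$$
Since $j$ is arbitrary, $\mu(\omega,\tau)\ge0$. ∎

The last step uses one-way links: a node can be made to receive without ever replying.

**Lemma 3.** *If $X$ has a pump, then there is a run $\Gamma_X$, of length divisible by $\Pi$ and with final configuration $\gamma$, with the following property. For every $j\ge0$, adding $jd$ nodes with input $3$ allows a run that is $j\Pi$ steps longer and ends in $\gamma+j\xi$.*

**Proof.** Place side by side runs that produce the nodes of $w$ at a common time of phase $0$. Include $d$ further nodes that rest in $b$. Apply the pump once, while all other nodes follow $g$. This is $\Gamma_X$, and its final configuration consists of $w$ and resting nodes.

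Additional nodes with input $3$ can wait in $b$. The pump can then be applied $j$ more times, while all nodes not involved follow $g$. ∎

### 5.3 Proof of Theorem 2

For each $X$ that has a pump, fix a run $\Gamma_X$. By delaying, we may assume that all these runs have the same length $k_0$, a positive multiple of $\Pi$. For each other $X$, fix a potential. Let $C$ bound all values of $|\psi|$ and $\mu$ in these potentials, and fix an integer
$$h>(sW_0+6\cdot2^s)\,C.\tag{3}$$

*The inputs.* Choose disjoint groups of nodes with the inputs required by the runs $\Gamma_X$. Choose a further set $B$ of $h$ nodes with input $3$. All remaining nodes have input $0$. For large $n$ we have $q<1$, so every output outside $\{0,1\}$ is wrong.

*The digraph.* Let $m=\lfloor(n-h)/2\rfloor$. Name the nodes outside $B$ as $u_1,\dots,u_m$ and $r_1,\dots,r_{n-h-m}$. The digraph $\mathcal H$ contains a directed Hamiltonian cycle that visits the $u_i$ in order, then $B$, and then the $r_i$. In addition, $u_i$ has links to $r_i,\dots,r_{i+D-2}$, with indices taken modulo $m$.

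Thus $\mathcal H$ is strongly connected and has degrees at most $D$. Each $u_i$ has in-degree $1$ and out-degree $D$. The only link into $B$ comes from $u_m$.

*The sequence.* We describe a random sequence with four stages, after which $\mathcal H$ is used forever.

1. For $k_0$ steps, use the links and ports of the runs $\Gamma_X$, and no other links.
2. For $T^*=\Pi\lfloor D^m/\Pi\rfloor$ steps, use $\mathcal H$. Assign the ports of each $u_i$ uniformly and independently at every step.
3. For $\Pi$ steps, use no links.
4. For each configuration in Lemma 1(i), fix an execution that produces a wrong output. Choose one of these executions, and a placement of its nodes in $\mathcal V$, uniformly at random. Use its links and ports, and no other links.

Let $\mathcal A_1$ be the event that in Stage 1 every group follows its run $\Gamma_X$ and every node of $B$ follows $g$. It involves a constant number of draws, so $\Pr(\mathcal A_1)\ge p^{O(1)}$. We condition on $\mathcal A_1$.

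*Little potential enters $B$.* Fix one of the chosen potentials. Let $F_i$ be the expected total $\mu$-value sent during Stage 2 on the cycle link leaving $u_i$. Let $F_0$ be the same quantity for the link entering $u_1$. Then $F_0\le CD^m$.

Summing (2) over Stage 2 shows that $u_i$ sends at most $2C$ more than it receives. In each step, its messages are drawn independently of that step's port assignment. In expectation, the cycle link therefore carries a fraction $1/D$ of what $u_i$ sends. Hence
$$F_i\le\frac{F_{i-1}+2C}{D},\qquad\text{so}\qquad F_m\le C+\frac{2C}{D-1}\le3C.$$

Since $\mu\ge0$, Markov's inequality applies. There are at most $2^s$ chosen potentials. With probability at least $1/2$, the total $\mu$-value entering $B$ is thus at most $6\cdot2^sC$ for all of them. Call this event $\mathcal A_2$.

Let $\mathcal A_3$ be the event that the nodes of $B$ follow $g$ in Stage 3. Then
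$$\Pr(\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3)\ge\tfrac12\,p^{O(1)}.$$
Assume that all three events occur. Let $z$ be the configuration after Stage 3, which is a time of phase $0$. Let $X$ be the set of states then held by at least $W_0$ nodes of $B$. By $\mathcal A_3$, these states are resting.

*The set $X$ has a pump.* Otherwise, consider its chosen potential. At the start of Stage 2, the sum of $\psi$ over $B$ is $-h$. Sum (2) over the nodes of $B$ and over Stages 2 and 3. Messages within $B$ cancel, and messages leaving $B$ have nonnegative value. The final sum of $\psi$ over $B$ is therefore at most $-h+6\cdot2^sC$.

On the other hand, at most $sW_0$ nodes of $B$ have states outside $X$. By (1), the final sum is at least $-sW_0C$. This contradicts (3).

*The configuration $z$ is unsafe.* Let $d$ and $\xi$ belong to the pump for $X$. Choose $j$ with $2n<jd\le3n$, and add $jd$ nodes with input $3$. The new network has at most $4n$ nodes, and its average exceeds $2$.

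In Stage 1, replace $\Gamma_X$ by the longer run of Lemma 3. Delay the run of all other nodes by $j\Pi$ steps. This produces the original configuration after Stage 1, plus $j\xi$. Now repeat the original Stages 2 and 3, renaming nodes if necessary, while the nodes forming $j\xi$ follow $g$ without links. The result is $z+j\xi$.

If $z$ were safe, then $z+j\xi$ would be safe by Lemma 1(ii). Continue with a directed ring forever. This gives an admissible sequence on which, with positive probability, all outputs eventually remain in $\{0,1\}$ although the average exceeds $2$. That contradicts correctness.

*A wrong output appears late.* Since $z$ is unsafe, Stage 4 chooses a suitable execution and placement with probability at least $n^{-O(1)}$. The chosen nodes follow that execution with probability at least $p^{O(1)}$. Consequently
$$\Pr(T\ge T^*)\ge(p/n)^{O(1)}.$$

By averaging, this holds for some fixed realization of the sequence. That realization differs from $\mathcal H$ in at most $k_0+\Pi+W_0$ steps. Since $T^*$ is at least a constant multiple of $D^{n/2}$, the theorem follows for large enough $W$. ∎

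Theorems 1 and 2 show that, for fixed $D$ and $K$, the best worst-case expected time of a correct finite automaton on $\mathcal C(D,n)$ is $D^{\Theta(n)}$. A doubling argument in the style of [13] extends the lower bound to slowly growing memory.

**Corollary 1.** *Consider a single correct algorithm, possibly with infinitely many states. Let $s(n)<\infty$ be the number of states reachable in networks of at most $n$ nodes. If $s(n)=o(\log n)$, then for each fixed $D\ge2$ its worst-case expected time on $\mathcal C(D,n)$ is at least $D^{n/2}/n^{O(1)}$.*

**Proof.** Define runs using $\Pi_0=s(2)!$ in place of $\Pi$. They can still be delayed. Let $A_n$ be the set of pairs (state, phase) that occur from time $\Pi_0$ on in runs with at most $n$ nodes.

Suppose that $A_{(D+1)^2n}=A_n$ for some $n$. One update involves a node and at most $D$ senders. If their pairs lie in $A_n$, the update can be reproduced using at most $D+1$ runs of size at most $n$, together with at most $D^2$ extra receivers. Its result therefore lies in $A_n$. By induction on time, all runs of all sizes stay in $A_n$.

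If no such $n$ existed, $|A_n|$ would grow at least logarithmically. This is impossible because $|A_n|\le\Pi_0s(n)$. Runs thus use finitely many states, and hence finitely many messages. The proof of Theorem 2 applies to these finite sets. ∎

**Remark 2.** The proof uses the freedom to reassign ports. For algorithms that treat their out-neighbors symmetrically, as those of [1] do, this freedom makes no difference. Theorem 2 does not cover algorithms that exploit persistent link labels, or that are correct only for a known window. It concerns expected time: for a fixed automaton, the late error is shown to have probability at least $n^{-O(1)}$.

## 6 Fast Quantized Averaging with Doubly Logarithmic Memory

We combine a fast estimate with Algorithm 1 as a backup, a general strategy also used for population protocols [14]. Two difficulties arise. The backup may be wrong for an exponentially long time, so it must be ignored for that long. The fast estimate must then have exponentially small error probability, although no node can count to $N$.

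We resolve both with a distributed counter. It merges equal powers of two, as in [15], and uses random exchanges to bring them together.

**The counter with top level $J$ and exchange probability $\eta$.** A *chip* has a color and a level. A chip of level $i$ has weight $2^i$. Each node has a *fixed slot* and a *moving slot*, both initially empty. New chips have level $0$ and are created only in empty moving slots.

At each step, moving chips are forwarded. A node that receives several keeps one, and handles it as follows.

- If the fixed slot is empty, the chip is placed there.
- If the fixed chip has the same color and level, the two merge into one fixed chip of the next level.
- Otherwise, the two chips exchange slots with probability $\eta$.

In the first two cases we say that the moving chip *settles*. A chip that reaches level $J$ is removed, and its node *announces* its color.

Fix $K$ and $D$. We may assume that $N$ is large, since Algorithm 1 handles bounded $N$. Set
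$$J=\lceil8\log_2N\rceil,\quad J'=\lceil3\log_2N\rceil,\quad r=(K+1)J+1,$$
$$\kappa=\lceil400K^2\ln N\rceil,\quad H=2r\big(N+r(1+D)^r\big).$$
Let $\varepsilon,\eta,\rho$ be the largest powers of $1/2$ satisfying
$$\varepsilon\le N^{-13},\qquad \eta\le\frac1{2NH},\qquad \rho\le\frac{N^{-11}}{L+S+1},$$
where $L=8\kappa\varepsilon^{-6}$ and $S=4NH/\eta$. All these quantities and their reciprocals are at most $N^{O(1)}$.

Every coin below is tossed independently by every node at every step. We say that it *ticks* when it succeeds.

**Algorithm 2: Fast Quantized Average Consensus**

*Initialization.* Each node initializes Algorithm 1 and attaches the count $1$ to its token. The node is idle, has opinion $y_j$, and has no decision.

*Iteration.* Each node performs the following in parallel.

1. *Backup.* Run Algorithm 1. When tokens meet, the survivor takes the sum of their counts, capped at $r$. A node that sees the count $r$ floods an *enable* signal.
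2. *Sampling.* Each node is idle, active or recovering.
   - An active node sends its value to all out-neighbors.
   - An idle node that receives a value becomes active with that value. If it receives none and its *fire* coin (bias $\varepsilon^6$) ticks, it becomes active with value $y_j$. In both cases it records the value as a sample.
   - An active node starts recovering when its *stop* coin (bias $\varepsilon^2$) ticks.
   - A recovering node becomes idle when its *reset* coin (bias $\varepsilon^4$) ticks.
   - After each batch of $\kappa$ samples, the opinion becomes their mean, rounded to a nearest integer.
3. *Voting.* Run a counter with top level $J$ and exchange probability $\eta$. When its *vote* coin (bias $\rho$) ticks, an enabled node creates a chip whose color is its opinion. The first announced color that a node learns becomes its permanent *decision*, which it floods.
4. *Alarm.* Run a second counter with one color, top level $J'$ and exchange probability $1/2$. At the start of each step, each of its chips is deleted with probability $1/2$. Each node then attempts to create a chip with probability $1/2$. An announcement floods an *alarm*.

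*Output.* A node with decision $o$ outputs $o$ if it has not heard the alarm, or if $|o-\hat q_j|<3/4$. In all other cases it uses the output of Algorithm 1.

The three sampling modes are those of an excitable medium [16]. A node stores only the number and the sum of the samples in its current batch. Every variable thus takes $O(\log N)$ values. Each biased coin can be generated from $O(\log N)$ fair bits with a counter of $O(\log\log N)$ bits.

### 6.1 Convergence of Algorithm 2

Call an integer $o$ *good* if $|o-q|<5/8$.

**Lemma 4.** *On $\mathcal C(D,N)$, starting from any configuration, all opinions are good after $L$ further steps with probability at least $1-N^{-10}$.*

**Proof.** Call a step *clean* if the coins after it satisfy the following conditions.

- There is no stop tick in the next $\varepsilon^{-1}$ steps, no reset tick in the next $\varepsilon^{-3}$ steps, and no fire tick in the next $\varepsilon^{-5}$ steps.
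- When the next $\varepsilon^{-3}$ steps are divided into $N+1$ nearly equal intervals, every node has a stop tick in each interval.
- Every node has a reset tick in the next $\varepsilon^{-5}$ steps.

The first condition fails with probability at most $3N\varepsilon$. The others fail with exponentially small probability. A step is therefore clean with probability at least $1-4N\varepsilon$.

In the $\varepsilon^{-3}$ steps after a clean step, each node is activated at most once. Some interval thus contains no activation, and at its end no node is active. The subsequent reset ticks make every node idle before the next fire tick.

If all nodes are idle and exactly one fires at a clean step, its value reaches every node within $2N\le\varepsilon^{-1}$ steps. Each node records it exactly once.

The expected number of fire ticks in $L$ steps is $8\kappa n$. Except with probability $O(\kappa N^2\varepsilon)$, the step preceding these $L$ steps is clean, and every fire tick occurs alone in a clean step. Except with probability $e^{-\kappa}$, there are at least $2\kappa+1$ fire ticks. On these events, each final opinion is computed from $\kappa$ consecutive firings among the last $2\kappa+1$.

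Given the steps at which exactly one fire coin ticks, the owners of those coins are independent and uniform. By Hoeffding's inequality, the mean of $\kappa$ of their inputs differs from $q$ by $1/8$ or more with probability at most
$$2e^{-\kappa/(32K^2)}\le2N^{-12}.$$
A union bound over the $O(\kappa)$ relevant batches completes the proof. ∎

**Lemma 5.** *Consider a sequence in $\mathcal C(D,N)$ with $n\ge r$. If no new voting chips are created, then from any configuration the expected time until no voting chip is moving is at most $S$.*

**Proof.** Follow one moving slot's content as it is forwarded. Exchanges change the chip being carried but not its route, so the route can be drawn independently of the exchange coins.

While the route has visited fewer than $r$ nodes, it reaches a new node within $r$ strongly connected steps with probability at least $(1+D)^{-r}$. The expected time to visit $r$ nodes is thus at most $H/2$. With probability at least $1/2$, this happens within $H$ steps.

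There are only $r-1$ kinds of chips. Among the $r$ visited nodes, either one has an empty fixed slot, or two have equal fixed chips. In the first case, require that no exchange coin ticks during the $H$ steps. In the second, require exactly one tick, at the first visit to the earlier of the two nodes. The requirement has probability at least $\eta(1-NH\eta)\ge\eta/2$.

Under this requirement, the carried chip settles unless the number of moving chips has already dropped. That number therefore drops within $H$ steps with probability at least $\eta/4$. Initially it is at most $N$. ∎

**Lemma 6.** *Let $n\ge r$, and let $T_a$ be the time of the first alarm. On every admissible sequence, $T_a<\infty$ with probability one. On $\mathcal C(D,N)$,*
$$\Pr(T_a\le t)\le N(t+1)\,2^{1-N^2},\qquad \mathbb E[T_a^2]\le e^{N^6}.$$

**Proof.** An alarm can be forced from any configuration as follows. First delete all chips of the second counter. Then create chips one at a time, with no deletions, and send each along a route through $J'+1$ distinct nodes. As in Lemma 5, it can be made to settle using at most one exchange. The fixed slots hold total weight at most $n2^{J'-1}$, so $n2^{J'}$ chips force an announcement.

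On a given admissible sequence, this scenario has bounded length and probability bounded away from zero, from any starting time. Hence $T_a<\infty$ with probability one.

On $\mathcal C(D,N)$, each route needs at most $(J'+1)^2$ strongly connected steps. The scenario takes $O(N^4\log^2N)$ steps, each of probability at least $2^{-O(N)}$. This gives the moment bound.

For the tail bound, a chip of level $J'$ descends from at least $N^3$ created chips. At most $N$ chips are created per step. The line of descent from its oldest ancestor has therefore survived at least $N^2-1$ deletion tosses. Take a union bound over the node and step at which that ancestor was created. ∎

**Theorem 3.** *Fix $K$ and $D$. For every $N$, there is a correct algorithm with $O(\log\log N)$-bit memory and messages such that $\mathbb E[T]\le N^{O(1)}$ on $\mathcal C(D,N)$. Its nonzero transition probabilities at degrees at most $D$ are at least $N^{-O(1)}$. The exponents depend on $K$ and $D$.*

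**Proof.** We use Algorithm 2. The bounds on memory and probabilities follow from its definition.

*Correctness.* If $n<r$, no node is ever enabled, and the outputs are those of Algorithm 1. If $n\ge r$, every node eventually hears the alarm. After this and after $T_1$, a decision is output only if it is within $3/4+1/8<1$ of $q$. All outputs are then valid. Each can change at most once more, when its node adopts a decision.

For the time bound, consider a sequence in $\mathcal C(D,N)$. If $n<r$, Theorem 1 gives $\mathbb E[T]\le N^{O(1)}$. Assume that $n\ge r$.

*Enabling.* While all token counts are below $r$, there are more than $n/r$ tokens. In $r$ strongly connected steps, each token can reach at least $r$ nodes, so two tokens can reach the same node. The number of tokens therefore drops with probability at least $(1+D)^{-2r}$. The enable signal thus starts within expected time $N^{O(1)}$.

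*Voting.* Call a later step a *vote step* if some vote coin ticks. Condition on the history through the preceding vote step, or through the start of the enable signal. The gap to the next vote step is at most $t$ with probability at most $N\rho t$, independently of all other coins. Lemmas 4 and 5 and the choice of $\rho$ give two facts about the next vote step.

(a) With probability at least $1-2N^{-10}$, all opinions are good.

(b) With probability at least $1-N^{-10}$, exactly one vote coin ticks and no voting chip is already moving.

After $2N$ vote steps, all nodes are enabled. Divide the subsequent vote steps into blocks of $N2^J\le2N^9$. With conditional probability at least $1/2$, property (b) holds throughout a block. Each vote then adds one unit of weight, and no chip is discarded between votes. The fixed slots hold weight at most $N2^{J-1}$, so an announcement occurs.

The time $T_d$ of the first announcement therefore satisfies $\mathbb E[T_d]\le N^{O(1)}$. Moreover, except with probability $2^{-N^7}$, all nodes have decided within the first $3N^{16}$ vote steps.

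Announcing a color that is not good requires at least $N^8$ chips of that color. It therefore requires at least $N^7$ vote steps at which some opinion is not good. Among the first $3N^{16}$ vote steps, this has probability at most
$$\binom{3N^{16}}{N^7}(2N^{-10})^{N^7}\le(6e/N)^{N^7}\le2^{-N^7}.$$
The event $\mathcal B$ that some node's decision is not good thus satisfies $\Pr(\mathcal B)\le2^{1-N^7}$.

*Expected time.* We always have $T\le\max\{T_1,\,T_a+2N,\,T_d+2N\}$. After $T_1$, a good decision passes the output test, because $5/8+1/8=3/4$. If $T_a>T_1$ and $\mathcal B$ does not occur, then $T\le T_d+2N$. Hence
$$\mathbb E[T]\le\mathbb E[T_d]+2N+\mathbb E\big[2T_1\mathbf 1_{\{T_a\le T_1\}}\big]+\mathbb E\big[(T_1+T_a)\mathbf 1_{\mathcal B}\big].$$

The times $T_1$ and $T_a$ are independent, and $\mathbb E[T_1^2]\le e^{O(N)}$ by Theorem 1. By Lemma 6, the third term is at most $e^{O(N)}2^{-N^2}$. By the Cauchy–Schwarz inequality, the fourth is at most $e^{O(N^6)}2^{-N^7/2}$. Both tend to zero. ∎

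**Remark 3.** The exponent in Theorem 3 is large, and Algorithm 2 is not proposed for practical use. It shows that memory is the resource behind Theorem 2. That theorem applies equally to automata of bounded size that know $N$ and use coins of bias $N^{-O(1)}$, and its hard sequences lie in the class covered by Theorem 3.

## 7 Conclusions

Anonymous finite automata can reach quantized average consensus with probability one over all jointly strongly connected dynamic digraphs. When the window is unknown and link labels need not persist, every such automaton has exponential worst-case expected convergence time. On bounded-degree sequences with at most $N$ nodes and at most $N$ failures of strong connectivity, $O(\log\log N)$ bits bring the expected time down to a polynomial.

The exact memory needed for polynomial expected time remains open. When $N$ is known and coin biases are at least inverse polynomial, we have shown that it is unbounded and at most $O(\log\log N)$ bits. It also remains open whether the lower bound holds for algorithms that may err with small probability, or that may assume strong connectivity at every step.
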